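# Comparison and Elimination of Hidden Markov Model Sensors Under Optimal Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—A finite-state Markov chain is tracked by choosing one sensor at each time from a finite suite. The sensors have finite alphabets and measure a common finite-valued function of the state. We determine when one suite has optimal mean square error no larger than that of another for every chain, of any size. This holds if and only if either each sensor of the second suite is a garbling of some mixture of the first, or a single mixture of the first is less noisy than all sensors of the second. Otherwise, for every ε > 0, some chain gives error at most ε with the second suite and at least 1 − ε with the first. For state-independent usage costs, we characterize the sensors that can be discarded without loss on any chain. Finally, without usage costs, every fixed suite obeys a dichotomy: either one sensor is always optimal, or approximating the optimal error is PSPACE-hard.**

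***Index Terms*—Blackwell dominance, hidden Markov models, less noisy channels, oblivious transfer, sensor scheduling.**

## I. Introduction

A tracking system that reads one sensor at a time needs a rule for choosing among its sensors. Before that rule is computed, and often before the target dynamics are known, the designer faces an earlier decision: *Which sensors can be left out without increasing the optimal cost, whatever the target turns out to be?* More generally, when is one suite of sensors always at least as good as another?

For linear Gaussian systems, a sensor with a larger information matrix can replace one with a smaller matrix, regardless of what else is installed. For hidden Markov model (HMM) sensors, Krishnamurthy [13] formulated the scheduling problem with a cost that is quadratic in the information state, and stressed that the optimal schedule depends on the data. A measurement then serves two purposes. It improves the estimate, and it guides later choices of sensor.

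We show that these two purposes lead to two different orders on sensors, which together answer the question. The contributions are as follows.

1) Theorem 3.1 gives a necessary and sufficient condition for one suite to have optimal mean square error no larger than another for every chain. When the condition fails, the two errors can be arbitrarily close to the extreme values 1 and 0.
2) Theorem 4.1 allows state-independent usage costs. A sensor can be discarded exactly when it is a garbling of a mixture of the others that costs no more, or when one remaining sensor is both the cheapest and the least noisy of all.
3) Theorem 5.1 treats a fixed suite without usage costs. Unless one sensor is less noisy than all the others, data-independent schedules can fail almost completely, and the optimal error is PSPACE-hard to approximate.
4) Section VI exhibits a sensor that is useless beside either of two other sensors but can be indispensable beside both. It also becomes useful once the scheduler has a cheaper option of not measuring.

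*Limitations:* All alphabets are finite. The necessity statements range over chains of every size, whose states may have components that the sensors do not read directly. The separating chains are large and artificial. For one given chain, our conditions are only sufficient. We do not compare two arbitrary suites with unequal usage costs.

*Existing Works:* The standard tool for comparing sensors is Blackwell's order [2], which yields myopic bounds on optimal sensing policies; see [14]. The closest work that goes beyond it is [15]. That paper gives sufficient conditions for ordering a scalar conditional mean, and hence its error, for a static state or for one step of the filter. Its conditions for several filtering steps take time exponential in the horizon to check. Our conditions concern only the mean square error, but they are also necessary, and they cover all horizons and adaptive schedules. Hardness is known for general partially observed control [17] and for observation selection in graphical models [12]. Theorem 5.1 instead classifies each fixed suite observing an uncontrolled chain.

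The less noisy order is due to Körner and Marton [11]. Its second-order description comes from [7] and [16], and our sufficiency proof adapts its tensorization property [18] to feedback.

The necessity proofs borrow from cryptography. The closest idea is that of Ishai, Korb, Lou, and Sahai [9]. They use an obfuscated program that releases a secret to any receiver presenting a typical channel output, thereby passing from the less noisy order to Blackwell's order against *computationally bounded* eavesdroppers. A Bayesian scheduler has no such bound. We show that having to choose a sensor can take the place of obfuscation.

## II. Signal Model and Problem Formulation

### A. Sensor Scheduling Problem

Fix a finite set $\mathcal Z$ of *signatures*. A *sensor* is a stochastic matrix $W(y|z)$, $z\in\mathcal Z$, with a finite output alphabet and a usage cost $c(W)\ge0$. It is *informative* if its rows are not all equal. A *suite* is a finite nonempty set of sensors.

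A *target* is a Markov chain $X_k$ on the unit vectors $\{e_1,\dots,e_S\}$, with known transition matrix $A$ and initial law $\pi_0$, together with a map $h$ from states to signatures. The number $S$ is arbitrary. Write $Z_k=h(X_k)$.

A policy for the suite $\mathcal W=\{W_1,\dots,W_L\}$ chooses $u_k$ as a function of $Y_{k-1}$ and observes $y_k\sim W_{u_k}(\cdot|Z_k)$, with fresh noise. Here $Y_k$ consists of an independent random seed and the choices and observations up to time $k$. With $\pi_k=\mathbb E\{X_k|Y_k\}$, the mean square error is

$$\mathcal E_k=\mathbb E\|X_k-\pi_k\|_2^2=1-\mathbb E\{\pi_k'\pi_k\}. \tag{1}$$

For a horizon $N$ and weights $\alpha_k\ge0$, the optimal cost is

$$J(\mathcal W)=\min_{\text{policies}}\ \sum_{k=1}^N\big(\alpha_k\mathcal E_k+\mathbb E\,c(W_{u_k})\big). \tag{2}$$

When $\alpha_k=1/N$ and usage costs are zero, we write $\bar{\mathcal E}(\mathcal W)$ for this optimal average error.

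*Remarks:* Conditioning on the seed shows that randomization does not lower (2). The expected $l_1$ and $l_\infty$ errors are constant multiples of (1) [13, Lemma 3.2]. If $p_k$ is the least probability of error in guessing $X_k$ from $Y_k$, then $\max_i\pi(i)^2\le\pi'\pi\le\max_i\pi(i)$ gives

$$p_k\le\mathcal E_k\le2p_k. \tag{3}$$

### B. Two Orders on Sensors

For a probability vector $\lambda$, the *mixture* $W_\lambda$ draws $l\sim\lambda$ and reports $l$ together with the output of $W_l$. Its cost is $\sum_l\lambda_lc(W_l)$. A sensor $V$ is a *garbling* of $W$ if $V=W\Gamma$ for a stochastic matrix $\Gamma$. This is Blackwell's order.

A *test* is a joint law $P$ of a bit $T$ and a signature $Z$. Let $y_W$ denote the output of $W$ on input $Z$, and let $I_P(W)$ be the mutual information $I(T;y_W)$ in bits. Then $I_P(W_\lambda)=\sum_l\lambda_lI_P(W_l)$. We call $W$ *less noisy* than $V$, written $W\succeq V$, if $I_P(W)\ge I_P(V)$ for every test. Every garbling $V$ of $W$ satisfies $W\succeq V$.

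The following two lemmas are forms of known results; see [7], [16], and [2].

*Lemma 2.1:* $W\succeq V$ if and only if, for every law $p$ of $Z$ and every real function $f$,

$$\mathbb E\big(\mathbb E\{f(Z)|y_W\}\big)^2\ge\mathbb E\big(\mathbb E\{f(Z)|y_V\}\big)^2. \tag{4}$$

*Proof:* Since $I(T;y)=I(Z;y)-I(Z;y|T)$, the relation $W\succeq V$ says that $I(Z;y_W)-I(Z;y_V)$ is concave in $p$. We may assume $\mathbb Ef=0$ in (4). Along the line $p(1+tf)$, the second derivative of $I(Z;y)$ at $t=0$ is $-\mathbb E(\mathbb E\{f|y\})^2/\ln2$. Thus (4) is the second-derivative criterion for concavity. □

*Lemma 2.2:* Suppose that $V$, with output alphabet $\mathcal Y$, is not a garbling of any mixture $W_\lambda$ with $c(W_\lambda)\le c(V)$. Let $Z$ be uniform. There are a loss $\ell:\mathcal Z\times\mathcal Y\to[0,\Lambda]$ and $\gamma>0$ such that, with $\tau=\mathbb E\,\ell(Z,y_V)$,

$$c(W_l)+\mathbb E\,\ell(Z,a)\ge c(V)+\tau+3\gamma \tag{5}$$

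for every $l$ and every randomized decision $a\in\mathcal Y$ based on $y_{W_l}$.

*Proof:* The pairs $(W_l\Gamma,c(W_l))$, with $\Gamma$ mapping into $\mathcal Y$, form a compact set. Its convex hull plus the ray $\{0\}\times[0,\infty)$ is closed and convex, and does not contain $(V,c(V))$. Strict separation gives a linear functional that is smaller at $(V,c(V))$ and has a nonnegative coefficient on the cost. By compactness, we may increase this coefficient slightly and then scale it to 1. The rest of the functional is an expected loss, which becomes nonnegative after adding a constant. □

## III. Comparison of Sensor Suites

### A. Characterization

*Theorem 3.1:* Let $\mathcal W$ and $\mathcal V$ be suites with zero usage costs. Then $J(\mathcal W)\le J(\mathcal V)$ for all targets, horizons, and weights if and only if at least one of the following holds.

- **(C1)** Every $V\in\mathcal V$ is a garbling of a mixture of $\mathcal W$, which may depend on $V$.
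- **(C2)** There is one mixture $W_\lambda$ of $\mathcal W$ such that $W_\lambda\succeq V$ for every $V\in\mathcal V$.

If both fail, then for every $\epsilon>0$ there is a target such that, for all sufficiently large $N$,

$$\bar{\mathcal E}(\mathcal V)\le\epsilon,\qquad\bar{\mathcal E}(\mathcal W)\ge1-\epsilon. \tag{6}$$

*Proof of Sufficiency:* Under (C1), a $\mathcal W$-policy can simulate each measurement that a $\mathcal V$-policy requests. Its error is then no larger at any time.

Under (C2), fix a $\mathcal V$-policy and a time $k$. For $0\le j\le k$, let scheme $j$ follow this policy through time $j$ and use $W_\lambda$ afterwards. To compare schemes $j$ and $j-1$, let $G$ consist of $Y_{j-1}$ and the outputs at times $j+1,\dots,k$.

The law of $(G,Z_j,X_k)$ is the same in both schemes, and $u_j$ is a function of $G$. Given $(G,Z_j)$, the output $y$ at time $j$ is independent of $X_k$. Hence, in both schemes,

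$$\pi_k=\mathbb E\{f_G(Z_j)\,|\,G,y\},\qquad f_G(z)=\mathbb E\{X_k\,|\,G,Z_j=z\}.$$

Apply (4) conditionally on $G$ to each coordinate of $f_G$. By (1), scheme $j-1$ has error no larger than scheme $j$. Therefore, using $W_\lambda$ throughout is at least as good as the given policy at every time $k$. □

For necessity, we construct a target that finally settles in a secret state. Failure of (C1) gives $\mathcal V$ an advantage in a decision problem. Failure of (C2) lets the target force a $\mathcal W$-policy to commit to a short list of decisions. The secret is disclosed only if that list contains a good decision.

### B. Scripts

It is convenient to design targets in an idealized form. A *script* is a finite random experiment that takes no input from the scheduler. It begins by drawing a uniform secret $s\in\{0,1\}^b$. It then performs a fixed finite sequence of steps of three kinds, making further private draws as needed. At the end, the scheduler estimates $s$. Usage costs are allowed in this subsection and the next.

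1) **Probe:** A signature with a prescribed law is drawn independently of all earlier draws. The scheduler chooses a sensor, pays for it, and sees its output.
2) **Announcement:** A bit string of fixed length is shown free of charge.
3) **Offer:** The script holds strings $w_1,\dots,w_K$ of fixed lengths. The scheduler names $n$ sensors, with repetitions allowed, and pays for them. If $W_\lambda$ is their empirical mixture, it receives exactly those $w_j$ for which
$$I_{P_j}(W_\lambda)>I_{P_j}(V_j)-\delta. \tag{7}$$

All offers in a script share the same parameters: $K\ge2$, tests $P_j$, sensors $V_j\in\mathcal V$, a tolerance $\delta\in(0,1]$, and $n$. A $\mathcal V$-policy is *plain* if, in each offer, it selects one $j$, names $V_j$ all $n$ times, and uses only $w_j$.

### C. Realizing Scripts as Targets

We use two standard inequalities.

- *Hoeffding–Azuma:* For adapted variables $\xi_t\in[0,C]$, the sum $\sum_{t\le n}(\xi_t-\mathbb E\{\xi_t|\text{past}\})$ is at least $\theta n$ with probability at most $e^{-2\theta^2n/C^2}$. The same bound holds for the lower tail.
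- *Leftover hashing* [8]: Let $x\in\mathrm{GF}(2^n)$ have law $p$, with $\Pr\{p(x)>2^{-a}\}\le\epsilon$. Let $g$ be uniform on this field and independent of $x$. Then $g$ together with the first $r$ bits of $gx$ is within $\epsilon+2^{(r-a)/2}$ of uniform in total variation.

The next construction combines wiretap coding [6] and privacy amplification [1]. Disclosing the test only after the measurement is in the spirit of conjugate coding [20]. For oblivious transfer from a noisy channel with interaction, see [5].

*Lemma 3.2:* There are $\beta>0$ and $n_0$, depending only on the suites and on $(P_j,V_j,\delta)$, with the following property. Suppose that $n\ge n_0$ and that a script has $F$ offers, with strings of at most $\beta n$ bits. Each offer can be replaced by $n$ probes and one announcement so that:

1) every $\mathcal W$-policy for the new script is matched by a $\mathcal W$-policy for the old one;
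2) every plain $\mathcal V$-policy for the old script is matched by a $\mathcal V$-policy for the new one.

Here "matched" means that the joint laws of the secret, the final estimate, and the total usage cost are within $F2^{-\beta n}$ in total variation. In 1), a policy using a fixed sequence of sensors is matched by one using the same sequence.

*Proof:* Pad the strings to a common length $d$. Define

$$\theta=\frac{\delta}{5K},\qquad H_j(W)=\frac1K H_{P_j}(T|y_W),\qquad d_j=\big\lceil n(H_j(V_j)+2\theta)\big\rceil,$$

where $H_{P_j}$ is conditional entropy under $P_j$. Taking $\beta$ small and $n_0$ large ensures that $d\le\theta n-1$. Thus $d_j+d\le n(H_j(V_j)+3\theta)\le n$.

*Construction.* Independently for $t=1,\dots,n$, let $i_t$ be uniform on $\{1,\dots,K\}$, let $(T_t,Z_t)\sim P_{i_t}$, and probe with $Z_t$. To conform to the definition of a probe, draw $Z_t$ first and $(i_t,T_t)$ conditionally on it.

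Let $x_j\in\mathrm{GF}(2^n)$ have $t$th bit $T_t\mathbf 1\{i_t=j\}$. Draw independent uniform field elements $g_j$. Let $\sigma_j$ be the first $d_j$ bits of $g_jx_j$, and let $r_j$ be the next $d$ bits. After the probes, announce $(i_1,\dots,i_n)$ and all triples $(g_j,\sigma_j,w_j\oplus r_j)$.

*Concentration.* Condition on all earlier draws and observations and on the seed. Let $U_t$ be the sensor used in probe $t$, and let $G=(i_t,U_t,y_t)_{t\le n}$. Since $U_t$ is determined by earlier outputs, the joint probability factors over $t$. Given $G$, the bits $T_t$ are therefore independent, each with its single-observation posterior. In particular, $x_1,\dots,x_K$ are conditionally independent, and

$$-\log_2\Pr(x_j|G)=\sum_t\xi_{jt},\qquad \xi_{jt}=-\mathbf 1\{i_t=j\}\log_2P_j(T_t|y_t;U_t).$$

The $\xi_{jt}$ almost surely lie in a fixed finite set of nonnegative numbers. The conditional mean of $\xi_{jt}$ before probe $t$ is $H_j(U_t)$. Hence, except with probability exponentially small in $n$,

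$$\Big|-\log_2\Pr(x_j|G)-\sum_tH_j(U_t)\Big|\le\theta n\quad\text{for all }j. \tag{8}$$

*Claim 2).* A policy that wants $w_j$ uses $V_j$ throughout. It lists the strings with posterior probability at least $2^{-n(H_j(V_j)+\theta)}$. The list has at most $2^{n(H_j(V_j)+\theta)}$ members and contains $x_j$ when (8) holds. Each other member reproduces $\sigma_j$ with probability $2^{-d_j}$. Thus the policy recovers $x_j$, and hence $w_j$, with additional error probability at most $2^{-\theta n}$.

*Claim 1).* Call $j$ *closed* if (7) fails for the sensors $U_1,\dots,U_n$. This is determined by $G$. For closed $j$, we have $\sum_tH_j(U_t)\ge n(H_j(V_j)+5\theta)$, so (8) gives

$$\Pr(x_j|G)\le2^{-n(H_j(V_j)+4\theta)}.$$

Apply leftover hashing conditionally on $G$, use the conditional independence of the $x_j$, and average over $G$. It follows that replacing $(\sigma_j,r_j)$ by fresh uniform bits for every closed $j$ changes the joint law of $G$ and the announcement by an exponentially small amount.

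After this replacement, the announcement does not depend on the closed strings $w_j$. A policy in the old script can therefore generate all $n$ probes privately, run the given policy on them, name the sensors it used, and form the announcement from the strings received.

The auxiliary variables of an offer are never used again. Coupling the offers one after another adds their errors. Decreasing $\beta$ and increasing $n_0$ if necessary completes the proof. □

*Lemma 3.3:* Suppose that $\mathcal V$ contains an informative sensor. Consider a script with no offers and $F'$ announced bits. For each integer $\nu\ge1$, there is a target that enters, at a fixed time $N_0$, an absorbing state labeled by $s$, such that:

1) every $\mathcal W$-policy for the target can be simulated exactly in the script, with no larger usage cost;
2) every $\mathcal V$-policy for the script can be followed on the target with $\nu F'+1$ additional measurements up to time $N_0$, except with probability $F'2^{-\beta'\nu}$.

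Here $\beta'>0$ depends only on $\mathcal V$.

*Proof:* Choose signatures $z_0,z_1$ on which the informative sensor has different rows. Represent each probe by one time step. Represent an announced bit $i$ by $\nu$ time steps with signature $z_i$. Let the state record the time and all draws so far. After the last step, the chain retains only $s$ and has signature $z_0$ forever.

A policy that is given the announcements can simulate all measurements outside the probes, which proves 1). For 2), read each announced bit with the informative sensor and a likelihood ratio test. Its error probability is exponentially small in $\nu$. □

Suppose that, on such a target, some $\mathcal V$-policy guesses $s$ by time $N_0$ with probability at least $1-\eta$, while no $\mathcal W$-policy does so with probability above $\eta$. Later measurements carry no information about $s$. By (3), for $N\ge N_0/\eta$,

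$$\bar{\mathcal E}(\mathcal V)\le3\eta,\qquad\bar{\mathcal E}(\mathcal W)\ge(1-\eta)^2\ge1-2\eta. \tag{9}$$

### D. Proof of Necessity

Suppose that (C1) and (C2) both fail.

Since (C2) fails, the open sets $\{\lambda:I_P(W_\lambda)<I_P(V)\}$, indexed by tests $P$ and sensors $V\in\mathcal V$, cover the simplex. By compactness, there are finitely many pairs $(P_j,V_j)$ and $\delta\in(0,1]$ with

$$\max_{j\le K}\big[I_{P_j}(V_j)-I_{P_j}(W_\lambda)\big]\ge\delta\quad\text{for all }\lambda.$$

Repeat a pair if necessary so that $K\ge2$. With these parameters, *every offer withholds at least one string from a $\mathcal W$-policy.*

Since (C1) fails, Lemma 2.2 applies with zero costs to some $V\in\mathcal V$. This sensor is informative, because an uninformative sensor is a garbling of every sensor. Take $m$ with $|\mathcal Y|^m\ge K$, and consider the following script.

Step 1) Make $m$ probes with uniform signatures $Z_1,\dots,Z_m$. Call $a\in\mathcal Y^m$ *valid* if $\sum_t\ell(Z_t,a_t)\le m(\tau+\gamma)$.

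Step 2) For each $K$-element subset $B\subseteq\mathcal Y^m$, offer $K$ independent uniform $b$-bit strings $(\rho_{B,a})_{a\in B}$, in a fixed order. Put $\rho_a=\bigoplus_{B\ni a}\rho_{B,a}$.

Step 3) For each $a$, announce $\rho_a\oplus s_a$, where $s_a=s$ if $a$ is valid and $s_a=0$ otherwise.

Write $\epsilon_m=e^{-2\gamma^2m/\Lambda^2}$. A plain $\mathcal V$-policy uses $V$ in Step 1 and takes $a$ to be its output sequence, which is valid except with probability $\epsilon_m$. In Step 2, it collects $\rho_{B,a}$ whenever $a\in B$. It thus recovers $s$ with probability at least $1-\epsilon_m$.

Now take any $\mathcal W$-policy. Let $\mathcal C$ be the set of $a$ for which it receives every $\rho_{B,a}$. Then $|\mathcal C|\le K-1$, because otherwise the offer for some $B\subseteq\mathcal C$ would have withheld nothing.

For each $a\notin\mathcal C$, the sum $\rho_a$ includes a withheld string that appears in no other sum. The corresponding announcements are therefore independent uniform noise. Consequently,

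$$\Pr\{\text{the policy guesses }s\}\le2^{-b}+\Pr\{\mathcal C\text{ contains a valid sequence}\}.$$

To bound the last term, let $\psi_t$ be the least posterior expected loss for $Z_t$ given the sensor and output of probe $t$. By (5), its conditional mean before that probe is at least $\tau+3\gamma$. Thus $\sum_t\psi_t\ge m(\tau+2\gamma)$ except with probability $\epsilon_m$.

Condition on the seed, the observations of Step 1, and all the $\rho_{B,a}$. This determines $\mathcal C$, while the $Z_t$ remain independent with their single-observation posteriors. Every fixed $a$ has conditional expected total loss at least $\sum_t\psi_t$. On the event just described, it is therefore valid with probability at most $\epsilon_m$. The policy thus guesses $s$ with probability at most $2^{-b}+K\epsilon_m$.

Note that $K$ does not depend on $m$. Choose $b$ and $m$ large, then $n$ large in Lemma 3.2, and finally $\nu$ large in Lemma 3.3. Equation (9) gives (6). □

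## IV. Discarding Sensors With Usage Costs

Say that a sensor *leads* a suite if it is less noisy than, and no more expensive than, every member.

*Theorem 4.1:* Let $\mathcal V=\mathcal W\cup\{V\}$, with arbitrary nonnegative state-independent usage costs. Then $J(\mathcal W)=J(\mathcal V)$ for all targets, horizons, and weights if and only if at least one of the following holds.

- **(D1)** $V$ is a garbling of a mixture $W_\lambda$ of $\mathcal W$ with $c(W_\lambda)\le c(V)$.
- **(D2)** Some member of $\mathcal W$ leads $\mathcal V$.

Two new difficulties arise. A scheduler may be able to buy every string in an offer, and reading announcements now has a cost. We prepare two lemmas.

Call a test *generic* for $\mathcal W$ if any two of the functions $P\mapsto I_P(W_l)$ that agree at this test are identical. These functions are continuous on the simplex of tests and real analytic in its interior. Hence the generic tests contain a dense open set.

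*Lemma 4.2:* If no member of $\mathcal W$ is less noisy than all members, there are tests $P_1,P_2$ with rational entries whose sets of maximizers $\mathcal M_j=\arg\max_l I_{P_j}(W_l)$ are disjoint.

*Proof:* Choose $P_1$ rational and generic. All members of $\mathcal M_1$ have the same information function. By hypothesis, this function is not maximal at some test $P_2$, which can be taken rational by continuity. □

To *spread a probe $m$-fold*, replace it by $m$ independent probes with the same law. Then announce a uniform index $i\le m$, and use the $i$th signature in the rest of the script.

*Lemma 4.3:* For any suite, spreading a probe $m$-fold has the same effect on the optimal expected sum of usage cost and terminal loss as multiplying that probe's usage cost by $m$.

*Proof:* A policy for the single probe can use its sensor $m$ times and keep the announced output. Conversely, given a policy for the spread probe, draw $i$ privately. Simulate all probes except the $i$th, and use the real probe in that position. This reproduces the joint law. The index is independent of the $m$ sensors $U_t$ chosen, so $m\,\mathbb E\,c(U_i)=\mathbb E\sum_tc(U_t)$. □

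*Proof of Theorem 4.1:* Both sufficiency arguments of Theorem 3.1 apply, and neither increases the expected usage cost. Suppose now that (D1) and (D2) fail.

If $V$ is strictly cheaper than every member of $\mathcal W$, zero weights separate the suites. Assume otherwise. Then $V$ is informative, since (D1) fails.

If some $W\in\mathcal W$ leads $\mathcal W$, then $W\not\succeq V$, since (D2) fails. No mixture of $\mathcal W$ is then less noisy than $V$. Theorem 3.1, applied to $\mathcal W$ and $\{V\}$, gives a gap in error. Large weights make this gap exceed any difference in usage cost.

It remains to treat the case in which no member leads $\mathcal W$.

*Choice of offers.* Take $K=2$ and distinguish two cases.

- Case A: No member of $\mathcal W$ is less noisy than all members. Use the tests of Lemma 4.2.
- Case B: Some member is less noisy than all members. Take $P_1$ generic, so that its maximizers $\mathcal M_1$ are exactly these members. Under $P_2$, let $T$ be independent of $Z$, so that $\mathcal M_2$ is the whole suite.

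Let $V_j$ be a cheapest member of $\mathcal M_j$, with cost $c_j$. In Case B, $c_1>c_2$ because there is no leader. Set $\Delta=1$ in Case A and $\Delta=c_1-c_2$ in Case B.

If a $\mathcal W$-policy receives string $j$, then (7) forces $\lambda(\mathcal M_j)\ge1-O(\delta)$. It therefore pays at least $n(c_j-C\delta)$ for that offer, where $C$ is independent of $n$ and $\delta$. In Case A, for small $\delta$, it cannot receive both strings.

*The script.* Take $\ell,\Lambda,\tau,\gamma$ from Lemma 2.2, and put

$$M=|\mathcal Y|,\qquad c^*=c_1+(M-1)c_2,\qquad m=\lfloor n\Delta/\Lambda\rfloor,\qquad\alpha=n(c^*+\Delta).$$

Step 1) Make one probe with a uniform signature $Z$, spread $m$-fold.

Step 2) For each $i\in\mathcal Y$, draw independent uniform $(b+1)$-bit strings $(\rho_{i,a})_{a\in\mathcal Y}$. Offer $\rho_{i,i}$ as the first string and the concatenation $(\rho_{i,a})_{a\ne i}$ as the second. Put $\rho_a=\bigoplus_i\rho_{i,a}$.

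Step 3) For each $a$, announce $\rho_a\oplus s_a$. Here $s_a=0$ with probability $m\ell(Z,a)/\alpha\le1$, using fresh randomness, and $s_a=(1,s)$ otherwise.

The terminal loss is $\alpha$ times the squared error in estimating the unit vector $e_s$.

*Cost with $V$.* Use $V$ in Step 1, and let $a$ be the output at the announced index. Take the first string in offer $a$ and the second in every other offer. Estimate $e_s$ exactly if $s$ is disclosed, and use the zero vector otherwise. This plain policy has expected cost

$$m\big(c(V)+\tau\big)+nc^*. \tag{10}$$

*Cost without $V$.* Let $\mathcal C$ be the set of $a$ for which all $\rho_{i,a}$ are received. As before, the announcements for $a\notin\mathcal C$ are independent noise. There are three possibilities.

- If $\mathcal C$ is empty, the posterior of $s$ is uniform. The expected terminal loss is at least $\alpha(1-2^{-b})$.
- If $\mathcal C=\{a\}$, Step 2 costs at least $n(c^*-MC\delta)$. With probability $m\ell(Z,a)/\alpha$, the posterior of $s$ remains uniform.
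- If $|\mathcal C|\ge2$, we are in Case B. The first string was received in at least two offers and the second in all. Step 2 costs at least $n(c^*+\Delta-MC\delta)$.

Let $\hat a$ be the member of $\mathcal C$ in the second possibility and a fixed symbol otherwise. Since $m\Lambda\le n\Delta$, in each possibility the cost of Step 2 plus the conditional expected terminal loss is at least

$$nc^*+m\ell(Z,\hat a)-nMC\delta-\alpha2^{-b}.$$

The symbol $\hat a$ is a randomized decision based on Step 1. By Lemma 4.3 and (5), the total expected cost exceeds (10) by at least

$$3\gamma m-nMC\delta-\alpha2^{-b}.$$

Choose $\delta$ small and $b$ large, independently of $n$. This gap is then at least $\gamma m$ for large $n$.

*Realization.* Removing the offers by Lemma 3.2 changes these bounds by $O(n2^{-\beta n})$. For a fixed large $n$, we obtain a script without offers whose optimal costs satisfy $v_{\mathcal V}<v_{\mathcal W}$.

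Spread each of its probes $D$-fold and multiply the terminal weight by $D$. By Lemma 4.3, the optimal costs become $Dv_{\mathcal V}$ and $Dv_{\mathcal W}$, while only $O(\log D)$ bits are announced.

Apply Lemma 3.3 with $\nu=\lceil\sqrt D\rceil$. Take $N=N_0$, $\alpha_N=D\alpha$, and all other weights zero. Reading the announcements costs $o(D)$ and fails with probability $o(1)$, and the total cost is always $O(D)$. Hence

$$J(\mathcal W)\ge Dv_{\mathcal W},\qquad J(\mathcal V)\le Dv_{\mathcal V}+o(D).$$

For large $D$, the suites have different optimal costs. □

## V. Data Dependence and Complexity for a Fixed Suite

*Theorem 5.1:* Fix a suite $\mathcal W$ with zero usage costs. If one member is less noisy than all members, always using it is optimal for every target, horizon, and choice of weights. Otherwise, for each fixed $0<\epsilon<1/2$, the following hold.

1) For some target and horizon, $\bar{\mathcal E}(\mathcal W)\le\epsilon$, while every data-independent schedule has average error at least $1-\epsilon$.
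2) Given a target with rational $A$ and $\pi_0$, and a horizon in unary, it is PSPACE-hard to distinguish $\bar{\mathcal E}(\mathcal W)\le\epsilon$ from $\bar{\mathcal E}(\mathcal W)\ge1-\epsilon$.

*Proof:* The first assertion follows from the sufficiency of (C2). In the other case, put $\mathcal V=\mathcal W$, which contains an informative sensor. Use the tests of Lemma 4.2, with $V_j$ a maximizer for $P_j$ and $\delta$ small. Each offer then delivers at most one of its two strings, and a plain policy can obtain either.

*Tables.* Following [3], a table $w_1,\dots,w_M$ is presented through the offers

$$\big(w_i\oplus\rho_1\oplus\dots\oplus\rho_{i-1},\ \rho_i\big),\qquad i=1,\dots,M,$$

with independent uniform $\rho_i$. To obtain $w_i$, take the second string in all earlier offers and the first string in offer $i$.

For an arbitrary policy, let $i$ be the first offer, if any, in which the second string is withheld. Earlier receipts are independent noise. Any first string received after offer $i$ is masked by the most recently withheld earlier $\rho$, which occurs in no previous receipt. Later second strings are fresh. Thus the whole exchange can be simulated by reading at most one entry, namely $w_i$.

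*Part 1).* Announce a uniform index $i^*\le M$. Then present a table with $s$ in position $i^*$ and zeros elsewhere. A plain policy obtains $s$. A fixed sequence of sensors reads at most one fixed position, so it guesses $s$ with probability at most $1/M+2^{-b}$. Apply Lemmas 3.2 and 3.3 and the argument for (9). For randomized data-independent schedules, condition on the seed.

*Part 2).* Every language in PSPACE has an interactive proof whose verifier uses private coins, logarithmic space, and polynomial time [4], [19]. Sequential repetition reduces its error to any fixed $\eta>0$.

From an input, we can therefore construct in polynomial time a set $Q$ of configurations, an initial configuration $q_0$, accepting configurations, a polynomial number $R$ of rounds, and a transition rule

$$(q,a,\omega)\mapsto(q',o).$$

Here $a$ is the prover's bit, $\omega$ is a private fair coin, and $o$ is a symbol shown to the prover. The best acceptance probability is at least $1-\eta$ on members of the language and at most $\eta$ on nonmembers.

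We encode the verifier by tables, in the manner of [10]. Embed $Q$ in a binary field $\mathbb F$ of polynomial size such that $(R+1)|Q|/(|\mathbb F|-1)\le\eta$. Let $\kappa_0,\dots,\kappa_R$ be independent uniform affine bijections of $\mathbb F$, each drawn when first needed. Announce the label $\kappa_0(q_0)$.

For $t=0,\dots,R-1$, draw a coin $\omega_t$ and present a table indexed by $(x,a)\in\mathbb F\times\{0,1\}$. If $x=\kappa_t(q)$ with $q\in Q$, the entry is $(\kappa_{t+1}(q'),o)$, where $(q,a,\omega_t)\mapsto(q',o)$. All other entries are zero. A final table, indexed by $\mathbb F$, holds $s$ at $\kappa_R(q)$ for accepting $q$, and zeros elsewhere.

By following its labels, a plain policy can act as any prover. It obtains $s$ whenever the verifier accepts.

For the converse, modify the experiment so that reading anywhere except at the label just received returns zero. After such a read, or a skipped table, all later reads also return zero. Before table $t$ of the modified experiment, $\kappa_t$ has been evaluated at no more than one point. A read away from the received label therefore falls in $\kappa_t(Q)$ with probability at most $|Q|/(|\mathbb F|-1)$. The two experiments can thus be coupled to differ with probability at most $\eta$.

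In the modified experiment, the labels are independent uniform variables, independent of the verifier's coins. The scheduler is then just a randomized prover. On a nonmember, it guesses $s$ in the original script with probability at most $2\eta+2^{-b}$.

It remains to bound the size of the target. There are polynomially many offers, with strings of logarithmic length. Logarithmic $n$ and $\nu$ therefore make the errors in Lemmas 3.2 and 3.3 at most $\eta$ each. The state need retain only a counter, $s$, two affine maps, one coin, the current pad and running sum of pads, and the $O(n)$ bits of the current offer.

The target thus has polynomially many states, and its rational transition matrix is computable in polynomial time. Take $N=\lceil N_0/\eta\rceil$. For sufficiently small constant $\eta$ and large constant $b$, the argument for (9) gives the required gap. □

## VI. Examples: Aircraft Identification

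As in [13], suppose that an aircraft is friendly ($z=0$) or hostile ($z=1$). Here we let this signature depend on an evolving hidden state. Consider four sensors.

- *Threat* signals with probability $0.2$ if $z=1$ and never if $z=0$.
- *Friend* signals with probability $0.2$ if $z=0$ and never if $z=1$.
- *Coarse* reports $z$ with probability $0.62$ and $1-z$ otherwise.
- *Predict* reports nothing.

For binary signatures, Lemma 2.1 says that $W\succeq V$ exactly when $\Phi_W\ge\Phi_V$ on $(0,1)$, where

$$\Phi_W(p)=\sum_y\frac{(W(y|1)-W(y|0))^2}{pW(y|1)+(1-p)W(y|0)}.$$

Direct calculation gives

$$\Phi_{\rm threat}(p)=\Phi_{\rm friend}(1-p)=\frac1{p(5-p)}\ge\frac14,\qquad \Phi_{\rm coarse}(p)\le\frac{0.24^2}{0.38\cdot0.62}<\frac14.$$

Thus *threat* and *friend* are each less noisy than *coarse*. No mixture of them is less noisy than both, since their $\Phi$ functions cross.

The two rows of *coarse* are at total variation distance $0.24$. For any mixture of the other three sensors, this distance is at most $0.2$, and garbling cannot increase it. Hence *coarse* is not a garbling of any such mixture.

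Give the three informative sensors the same usage cost. Then:

1) *Coarse* is useless beside *threat* alone, and beside *friend* alone, by (D2).
2) For every $\epsilon>0$, there is a target on which adding *coarse* to {*threat*, *friend*} lowers the optimal average error from at least $1-\epsilon$ to at most $\epsilon$, by Theorem 3.1. In particular, the mixture in (C2) cannot be allowed to depend on $V$.
3) If *predict* is strictly cheaper, adding *coarse* to {*threat*, *predict*} strictly lowers the optimal cost for some target, horizon, and weights, by Theorem 4.1. The choice between filtering and prediction in [13, Sec. II-B] is already enough to make a noisier sensor valuable.

## VII. Conclusions and Future Work

Without usage costs, one suite of finite HMM sensors has no larger optimal mean square error than another on every target for only two reasons. Either it can simulate each competing measurement, or it has one fixed mixture that is less noisy than all of them. With state-independent usage costs, a corresponding pair of conditions decides whether a sensor can be discarded.

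Two questions remain open. One is the comparison of arbitrary suites with unequal usage costs, where savings at one time can pay for better measurements at another. The other is the least number of states needed to separate two given suites.
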